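# Minimax Limits of Model-free Latent Structure Estimation via Nonparametric Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragam and Yang represent an arbitrary density at scale $\sigma$ by the mixing measure of its Kullback–Leibler projection onto Gaussian mixtures with centers in a compact set. They prove that the nonparametric maximum likelihood estimator (NPMLE) is consistent for this measure. We study, at a fixed scale, how far this guarantee can be made uniform over the density. On the line, with centers in a compact interval, the minimax Wasserstein risk over *all* densities has order $\log\log n/\log n$, the same as when the mixture model is correct. Over densities on $[-r,r]$ it has order $n^{-1/(2m)}$ whenever $r/\sigma$ lies strictly between the largest zeros of the Hermite polynomials of degrees $m$ and $m+1$. The NPMLE attains both rates. In dimension two or more, if the set of centers contains a large enough ball, no estimator is uniformly consistent. This holds even for compactly supported densities whose projections have four separated atoms with weights at least $1/12$.

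## 1 Introduction

Mixture models are often fitted to data that they are not believed to generate. Aragam and Yang (2024) turn this practice into a definition of latent structure. They project a density $p_0$ onto the Gaussian location mixtures with bandwidth $\sigma$, and take the mixing measure $G_\sigma$ of the projection as the structure of $p_0$ at that scale. They show that the NPMLE converges to $G_\sigma$ for each $p_0$ (Proposition 2.1), and construct consistent estimators of its components (Theorem 4.4).

These results leave the required sample size unspecified, and it could depend on $p_0$ in an uncontrolled way. For a method that makes no assumptions on $p_0$, this matters. Is there a sample size that works for every density, and how much larger is it than when the model is correct?

### 1.1 Overview

The answer depends on the dimension $d$. On the line, dropping the model costs only a constant factor in risk. In the plane, no finite sample size suffices.

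Bounded data on the line exhibit a further phenomenon. The rate becomes polynomial, with an exponent that jumps as the scale varies:

| Half-width $r$ of the support | Minimax rate for $G_\sigma$ |
|---|---|
| $0<r/\sigma<1$ | $n^{-1/2}$ |
| $1<r/\sigma<\sqrt3$ | $n^{-1/4}$ |
| $\sqrt3<r/\sigma<\sqrt{3+\sqrt6}$ | $n^{-1/6}$ |

The thresholds are the largest zeros of successive Hermite polynomials. This describes the statistical cost of moving from coarse to fine scales.

### 1.2 Main Ingredients

Likelihood arguments control the error of a fitted density only where the data distribution $P$ has mass. When $P$ is concentrated near a few points, that alone says little about the mixing measure. We therefore also use the slack in the first-order optimality condition.

On the line, the two sources of information complement each other. If $P$ is close to $k$ points, the slack forces every nearly optimal mixing measure to be close to $k$ points as well. The fitted values at the $k$ data locations then determine its weights. Each non-negligible tail of $P$ adds one unknown and one equation, which is why no tail assumption is needed. In the plane this count fails: three data locations can leave four weights to determine.

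### 1.3 Summary of Results and Contributions

For $d=1$ and centers in a compact interval, we prove a modulus of continuity for $P\mapsto G_\sigma$ in Kolmogorov distance, valid for all distributions. It yields the minimax rate over all densities (Theorem 3.2). For distributions on a fixed bounded interval, the map is Lipschitz against smooth test functions. This gives the rates above, with matching lower bounds (Theorem 3.3). It also gives a uniform parametric rate for separated components whose number is known and whose weights are bounded below (Corollary 3.4).

For $d\ge2$ and centers ranging over a large enough ball, neither consistency result of Aragam and Yang can be made uniform, by any estimator. Polynomial rates fail even for densities bounded above and below on a ball (Theorem 4.1).

### 1.4 Related Work

For correctly specified mixtures with bounded centers, Wu and Yang (2020) obtain the minimax rate $\log\log n/\log n$ using moments. The lower bound in Theorem 3.2 is theirs, and we include a short proof. For $m$-component mixtures the rate is $n^{-1/(4m-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Under misspecification, Wu and Yang's oracle inequality contains the approximation error, so it does not give convergence to a projection. Patilea (2001) gives rates for misspecified convex models in a divergence weighted by the true density. Such a divergence does not by itself control $G_\sigma$ uniformly.

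The univariate NPMLE is unique (Lindsay, 1983; Lindsay and Roeder, 1993), and our stability estimate can be viewed as a quantitative form of that result. Polyanskiy and Wu (2020) bound its support size. Polyanskiy and Sellke (2025) prove local stability for generic data sets, with data-dependent constants. Our constants are uniform, and the degenerate configurations determine the exponents. The recent results of Zhang and Volgushev (2026) and Han, Shen and Wu (2026) concern correctly specified mixtures.

For $d\ge2$, Soloff, Guntuboyina and Sen (2025, Lemma 2) found a triangle of data points with many NPMLEs, while Wang (2026) proves uniqueness for almost every data set. Theorem 4.1(a) builds on that triangle and turns it into an obstruction for densities, whose projections are unique. Part (b) uses spherically symmetric data, as do Polyanskiy and Sellke (2025). Aragam and Yang (2023) discuss failures of uniform consistency for a different target, the components of a nonparametric mixture.

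Our interpolation tools come from the classical theory of Chebyshev systems (Karlin and Studden, 1966) and weighted Fekete points. The use of the unitary integral in Lemma A.3 follows Gross and Richards (1989).

### 1.5 Notation

Let $\varphi_\sigma$ be the $N(0,\sigma^2I_d)$ density, $Z$ a standard normal variable, and $\mathcal P(\Theta)$ the probability measures on a compact set $\Theta$. We write $W_1$ for the Wasserstein distance and $d_K$ for the Kolmogorov distance between distribution functions. The monic Hermite polynomials $\mathrm{He}_m$ are orthogonal under $N(0,1)$. Their largest zeros satisfy $0=\zeta_1<\zeta_2<\cdots$ and $\zeta_m\sim2\sqrt m$. For a polynomial $A$, we write $A(\partial)$ for the corresponding differential operator.

Section 2 sets up the problem. Sections 3 and 4 treat $d=1$ and $d\ge2$. The proofs are in the appendices.

## 2 Background

### 2.1 Projections

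**Definition 2.1.** A measure $G\in\mathcal P(\Theta)$ is a *projection* of a probability measure $P$ at scale $\sigma$ if
$$\int\frac{\varphi_\sigma(x-\theta)}{(\varphi_\sigma*G)(x)}\,dP(x)\le1\qquad\text{for all }\theta\in\Theta .$$

This is the first-order condition for maximum likelihood (Lindsay, 1983). It characterizes the Kullback–Leibler projection whenever the divergence is finite, but requires no moments of $P$. We write $G_\sigma=G_\sigma(P)$ and $p_\sigma=\varphi_\sigma*G_\sigma$. The NPMLE $\widehat G_{n,\sigma}$ is the projection of the empirical measure $P_n$ of an i.i.d. sample. For a class $\mathcal F$ of densities, let
$$\mathcal R_n(\mathcal F)=\inf_{\widetilde G}\sup_{p_0\in\mathcal F}\mathbb E\,W_1(\widetilde G,G_\sigma),$$
where the infimum is over all estimators.

### 2.2 The Optimality Gap

By rescaling, we take $\sigma=1$ here and in all proofs. Put $L_G(x)=\int e^{x\cdot\theta-|\theta|^2/2}dG(\theta)$, so that $\varphi_1*G=L_G\varphi_1$. For a projection $G$ of $P$, define
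$$d\nu=\frac{dP}{L_G},\qquad g(\theta)=e^{|\theta|^2/2}-\int e^{x\cdot\theta}d\nu(x).\tag{1}$$
Then $g\ge0$ on $\Theta$. Also $g=0$ on $\operatorname{supp}G$, since $\int L_G\,d\nu=1$. All our examples use the converse:

$(\star)$ *If $\nu$ is a positive measure whose function $g$ is nonnegative on $\Theta$ and vanishes on $\operatorname{supp}G$, then $L_G\nu$ is a probability measure with projection $G$.*

For a competitor $H\in\mathcal P(\Theta)$, expanding the square gives
$$\Delta:=\int\frac{L_G}{L_H}\,dP-1=\int\frac{(L_G-L_H)^2}{L_H}\,d\nu+\int e^{-|\theta|^2/2}g\,dH.\tag{2}$$
If $H$ is another projection, then $\Delta\le0$. Thus a density has at most one projection, because $L_G$ is analytic and determines $G$.

For $\Theta=[-a,a]$, every $P$ has a projection. Indeed, $G\mapsto\int\log(L_G(x)/\cosh ax)\,dP$ has integrand at most $\log2$. It is upper semicontinuous by Fatou's lemma and is finite at $G_0=(\delta_{-a}+\delta_a)/2$. Differentiating at a maximizer toward $\delta_\theta$, by monotone convergence, gives Definition 2.1.

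## 3 Estimation on the Line

Throughout this section, $d=1$ and $\Theta=[-a,a]$ with $a>0$.

### 3.1 Stability of the Projection

The main estimate shows that a small gap forces $L_H$ to be close to $L_G$ near the origin, wherever $P$ places its mass. Write $\|h\|_{\mathbb D}=\sup\{|h(x)|:x\in\mathbb C,\ |x|\le1\}$.

**Proposition 3.1.** *Let $\sigma=1$, let $G$ be a projection of $P$, let $H\in\mathcal P(\Theta)$, and define $\Delta$ by (2).*

*(a) There are $C,K_0$, depending only on $a$, such that for every integer $K\ge K_0$,*
$$\Delta\le K^{-CK}\quad\Longrightarrow\quad\|L_G-L_H\|_{\mathbb D}\le K^{-K/4}.$$

*(b) If $P$ is supported in $[-r,r]$, then $\|L_G-L_H\|_{\mathbb D}\le C_{a,r}\sqrt\Delta$.*

*Proof.* See Appendix A. ∎

### 3.2 Arbitrary Densities

**Theorem 3.2.** *Every probability measure on $\mathbb R$ has a unique projection. There are constants $c,C>0$, depending only on $a$ and $\sigma$, with the following properties.*

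*(a) If $d_K(P,P')\le\kappa$ and $0<\kappa\le e^{-e}$, then*
$$W_1\big(G_\sigma(P),G_\sigma(P')\big)\le C\,\frac{\log\log(1/\kappa)}{\log(1/\kappa)}.$$

*(b) For the class $\mathcal F_\infty$ of all densities and all large $n$,*
$$c\,\frac{\log\log n}{\log n}\le\mathcal R_n(\mathcal F_\infty)\le\sup_P\mathbb E\,W_1(\widehat G_{n,\sigma},G_\sigma)\le C\,\frac{\log\log n}{\log n}.$$

*Proof.* See Appendix B. ∎

Part (a) is deterministic, and its constant is uniform for $\sigma$ in a compact subset of $(0,\infty)$. It therefore also covers a scale selected from such a set using the data.

### 3.3 Densities with Bounded Support

Let $\mathcal F_r$ be the class of densities supported in $[-r,r]$, and put
$$\|G-G'\|_{(m)}=\sup\Big\{\Big|\int f\,d(G-G')\Big|:\|f\|_{C^m(\Theta)}\le1\Big\}.$$

**Theorem 3.3.** *Suppose $\zeta_m<r/\sigma<\zeta_{m+1}$ for some $m\ge1$. There are $c,C>0$, depending only on $a,r,\sigma$, with the following properties.*

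*(a) For all $P,P'$ supported in $[-r,r]$, with projections $G,G'$,*
$$\|G-G'\|_{(m)}+\|\varphi_\sigma*(G-G')\|_1+W_1(G,G')^m\le C\,d_K(P,P').$$

*(b) For all large $n$,*
$$c\,n^{-1/(2m)}\le\mathcal R_n(\mathcal F_r)\le\sup_{p_0\in\mathcal F_r}\mathbb E\,W_1(\widehat G_{n,\sigma},G_\sigma)\le C\,n^{-1/(2m)}.$$
*The lower bound holds already for densities between $c$ and $C$ on $[-r,r]$.*

*Proof.* See Appendix C. ∎

For large $r/\sigma$, the exponent $1/(2m)$ is asymptotic to $2\sigma^2/r^2$. The NPMLE attains the rate without knowing $r$, and by part (a) it estimates $p_\sigma$ at rate $n^{-1/2}$. The hard instances have $m$ atoms. For $m\ge2$, the rate is nevertheless faster than the rate $n^{-1/(4m-2)}$ for correctly specified $m$-component mixtures.

### 3.4 Estimating the Components

For $p_0\in\mathcal F_r$, the function $g$ is entire and nonzero. Hence $G_\sigma=\sum_{j=1}^{N_\sigma}\lambda_j\delta_{\theta_j}$ has finite support, and the components of $p_\sigma$ are $f_j=\varphi_\sigma(\cdot-\theta_j)$.

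Suppose $N_\sigma$ is known. Choose a measure with at most $N_\sigma$ atoms that is $W_1$-closest to $\widehat G_{n,\sigma}$, and let $E_j$ be the Voronoi cells of its atoms. Order both sets of atoms increasingly, and set
$$\widehat\lambda_j=\widehat G_{n,\sigma}(E_j),\qquad\widehat f_j=\varphi_\sigma*\widehat G_{n,\sigma}(\cdot\mid E_j).$$
Any undefined estimate is replaced by a fixed weight or density.

**Corollary 3.4.** *Let $r,\xi,w>0$. Uniformly over $p_0\in\mathcal F_r$ whose projection has atoms at least $\xi$ apart and weights at least $w$,*
$$\mathbb E\max_j\Big[|\widehat\lambda_j-\lambda_j|\vee\|\widehat f_j-f_j\|_1\Big]\le C_{a,r,\sigma,\xi,w}\,n^{-1/2}.$$

*Proof.* See Appendix C. ∎

## 4 Impossibility in Higher Dimensions

None of the uniform guarantees above extends to the plane, even under the assumptions of Corollary 3.4.

**Theorem 4.1.** *Let $d\ge2$, and let $\Theta$ be a compact set containing the ball $\mathbb B$ of radius $\sigma\sqrt{d+3}$ about the origin. There are $\xi_0,c,C>0$, depending only on $d$ and $\sigma$, with the following properties.*

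*(a) Let $\mathcal F$ consist of the densities supported in $\{|x|\le2\sigma\}$ whose projection has exactly four atoms, one at the origin, at mutual distances at least $\xi_0$ and with weights at least $1/12$. For every $n$ and every estimator $\widetilde\lambda$,*
$$\sup_{p_0\in\mathcal F}\mathbb E\,\big|\widetilde\lambda-G_\sigma(\{0\})\big|\ge\tfrac14 .$$
*Moreover, $\mathcal R_n(\mathcal F)\ge c$, and the minimax $L^1$ risk for $p_\sigma$ over $\mathcal F$ is at least $c$.*

*(b) For the class $\mathcal F'$ of densities supported in $\mathbb B$ and lying between $c$ and $C$ there, $\mathcal R_n(\mathcal F')\ge c\log\log n/\log n$ for all large $n$.*

*Proof.* See Appendix D. ∎

**Remark 4.2.** The two densities used for part (a) have projections with the same atoms. Revealing the number and locations of the components therefore does not help. The same construction gives arbitrarily close densities whose projections have one and three components.

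## 5 Discussion

On the line, the NPMLE is minimax rate optimal for the model-free latent structure, both over all densities and over bounded supports away from the thresholds. In higher dimensions, any uniform guarantee needs restrictions beyond bounded support and a fixed positive separation of components.

Some questions remain. At $r/\sigma=\zeta_{m+1}$, monotonicity of the risk only places the rate between $n^{-1/(2m)}$ and $n^{-1/(2m+2)}$. We have not treated noncompact $\Theta$ or scales that shrink with $n$. The smallest support radius at which uniform consistency fails for $d\ge2$ is also left open.

## Appendix A. Proof of Proposition 3.1

### A.1 Interpolation Lemmas

The first lemma turns a differential inequality for $g$ into a lower bound on $g$ away from a few points.

**Lemma A.1.** *Let $\iota_\pm\in\{0,1\}$ and $A(x)=(R-x)^{\iota_+}(R+x)^{\iota_-}Q(x)$, where $Q$ is monic of degree $2k$. Suppose all roots of $A$ lie in $[-\rho,\rho]$. Put $p=\deg A$ and $N=k+\iota_++\iota_-$. Let $g\ge0$ be continuous on $\Theta$ and smooth in its interior, with $A(\partial)g\ge c>0$ there. Let $\omega=g+\varepsilon^2$ with $\varepsilon>0$.*

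*Then there are $z_1<\dots<z_N$ in $\Theta$ such that $u(\theta)=\prod_j(\theta-z_j)$ and the Lagrange basis $\ell_j$ at these nodes satisfy, on $\Theta$,*
$$u^2\le\frac{(N+1)\Lambda}{c}\,\omega,\qquad\ell_j^2\le\frac{\omega}{\omega(z_j)},\qquad\text{where }\Lambda=2^N(1+2a)^2(p+2a\rho)^p.$$

*Proof.* The case $N=0$ is immediate, so assume $N\ge1$. We first show that for any $s_0<\dots<s_N$ in $\Theta$,
$$\sum_{i=0}^N\frac{g(s_i)}{\prod_{l\ne i}(s_i-s_l)^2}\ge\frac c\Lambda.\tag{3}$$

Insert the $N$ midpoints of consecutive $s_i$. Delete $s_N$ if $\iota_+=1$, and delete $s_0$ if $\iota_-=1$. This leaves $p+1$ points. Let $V$ be the polynomial of degree at most $p$ that equals $g$ at the retained $s_i$ and vanishes at the midpoints.

The function $f=g-V$ is $\le0$ at the retained $s_i$ and $\ge0$ at the midpoints. Its signs thus weakly alternate, ending with $(-1)^{\iota_++1}$. By the mean value theorem for $e^{-y\theta}f$, applying $\partial-y$ preserves weak alternation and the final sign, on one fewer point. Apply this for every root $y$ of $A$. Since $A$ has leading coefficient $(-1)^{\iota_+}$, we obtain an interior point $\xi$ with $A(\partial)f(\xi)\le0$. Hence $c\le A(\partial)V(\xi)$.

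Now expand $V$ in Lagrange form. Each numerator is monic of degree $p$ with roots in $\Theta$, so its image under $A(\partial)$ is bounded on $\Theta$ by $(p+2a\rho)^p$. In the denominator belonging to $s_i$, the midpoints contribute at least $2^{-N}\prod_{l\ne i}|s_i-s_l|$. The other retained points contribute at least $(1+2a)^{-2}\prod_{l\ne i}|s_i-s_l|$. This proves (3).

Choose the $z_j$ to maximize $\prod_{i<j}(z_i-z_j)^2/\prod_j\omega(z_j)$ over $\Theta^N$. Replacing $z_j$ by $\theta$ gives the bound on $\ell_j$. For $\theta$ other than a node, apply (3) to the points $\theta,z_1,\dots,z_N$. The term belonging to $\theta$ is at most $\omega(\theta)/u(\theta)^2$. The term belonging to $z_j$ equals $g(z_j)\ell_j(\theta)^2/u(\theta)^2$ and obeys the same bound. The bound on $u^2$ follows. ∎

**Lemma A.2.** *For a finite measure $\nu$ and a compact interval $J$, let*
$$\beta_j=\min_{y_1,\dots,y_j\in J}\int_J\prod_{l=1}^j(x-y_l)^2\,d\nu(x).$$
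*If $k\ge1$, $\beta_0,\dots,\beta_{k-1}>0$, and $f$ is continuous, there are distinct $x_1,\dots,x_k\in J$ with*
$$\sum_{i=1}^k\frac{|f(x_i)|}{\prod_{l\ne i}|x_i-x_l|}\le k\Big(\frac1{\beta_{k-1}}\int_Jf^2d\nu\Big)^{1/2}.$$

*Proof.* Let $Z_j=\int_{J^j}\prod_{i<l}(x_i-x_l)^2d\nu^{\otimes j}$, with $Z_0=1$. Integrating one variable first gives $Z_j\ge\beta_{j-1}Z_{j-1}>0$ for $j\le k$. Under the probability measure proportional to $\prod_{i<l}(x_i-x_l)^2d\nu^{\otimes k}$, the mean of $\sum_if(x_i)^2/\prod_{l\ne i}(x_i-x_l)^2$ is at most $k(Z_{k-1}/Z_k)\int_Jf^2d\nu$. Choose a configuration where the sum is at most its mean, and apply Cauchy–Schwarz. ∎

**Lemma A.3.** *Let $z_1,\dots,z_N\in\Theta$ be distinct, and let $y_1,\dots,y_N\in\mathbb R$ be distinct. There is a unique $C_i\in\operatorname{span}\{e^{z_jx}\}$ with $C_i(y_l)=\mathbf 1\{i=l\}$, and*
$$|C_i(x)|\le e^{a|x-y_i|}\prod_{l\ne i}\frac{|x-y_l|}{|y_i-y_l|},\qquad x\in\mathbb C.$$

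*Proof.* The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states, for complex $y_i$, that
$$\det(e^{y_iz_j})=c_N\prod_{i<l}(y_l-y_i)(z_l-z_i)\int_{U(N)}\exp\Big(\sum_iy_i\,(U\operatorname{diag}(z)U^*)_{ii}\Big)dU.$$
Here $c_N>0$ and $dU$ is Haar measure. The determinant is therefore nonzero at our real nodes. By Cramer's rule, $C_i(x)$ is the ratio of the determinant with $y_i$ replaced by $x$ to the original one. The ratio of the corresponding integrals is an average of $e^{(x-y_i)t}$ over values $t=(U\operatorname{diag}(z)U^*)_{ii}\in[-a,a]$. ∎

### A.2 Proof of the Proposition

We may assume $\Delta<\infty$. Set
$$h=L_G-L_H,\qquad\tau=e^{-\theta^2/2}(G-H),\qquad\pi=e^{-\theta^2/2}(G+H).$$
Then $h(x)=\int e^{x\theta}d\tau$, $|\tau|\le\pi$, and $\pi(\Theta)\le2$. By (1) and (2),
$$\int g\,d\pi\le\Delta,\qquad\int\frac{h^2}{L_H}d\nu\le\Delta,\qquad\nu(\mathbb R)\le1,\qquad\int L_H\,d\nu\le1.\tag{4}$$

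Fix a large integer $K$ and put $R=2a+4\sqrt{K+1}$. The letter $B$ denotes a quantity of the form $K^{CK}$, where $C$ depends only on $a$ and may increase from line to line.

Fix $b\in(0,1]$. Call a tail, $(R+1,\infty)$ or $(-\infty,-R-1)$, *active* if its $P$-mass is at least $b$. Let $\iota_+,\iota_-$ indicate which tails are active, and let $\eta$ be the total mass of the inactive ones. We claim that for every $\varepsilon>0$ with $\varepsilon^2\ge2\Delta+3\eta$,
$$\|h\|_{\mathbb D}\le B\varepsilon/b+\tfrac12K^{-K/4}.\tag{5}$$
The last term will be needed only in Step 1. Since $\|h\|_{\mathbb D}\le2e^a$, we may assume that $\varepsilon/b$ is smaller than any of the quantities $1/B$ that arise.

Let $J=[-R-1+\iota_-,\,R+1-\iota_+]$. As $L_H(x)\le e^{a|x|}$, we have $\int_Jh^2d\nu\le B\varepsilon^2$. Define $\beta_j$ as in Lemma A.2, and put
$$\beta_*=\frac{e^{-a(R+1)}}{2(2R+1)^2},\qquad k=\min\{j\ge0:\beta_j\le\beta_*\,j!\},$$
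with $k=\infty$ if the set is empty.

**Step 1: the case $k>K$.** Interpolate $h$ by a polynomial at the $K$ nodes given by Lemma A.2. The interpolant is at most $B\varepsilon$ on the unit disc. We have $|h^{(K)}(x)|\le2a^Ke^{a(R+1)}$ when $|\operatorname{Re}x|\le R+1$. By the Hermite–Genocchi formula for divided differences, the remainder on the disc is at most
$$2\big(a(R+2)\big)^Ke^{a(R+1)}/K!\le\tfrac12K^{-K/4}.$$
This proves (5) in this case. From now on, $k\le K$.

**Step 2: a differential inequality.** Remove the inactive tails from $\nu$ to obtain $\tilde\nu$, and define $\tilde g\ge g\ge0$ from $\tilde\nu$ as in (1). Since $L_H\le2L_G+h^2/L_H$, (4) gives
$$\int\tilde g\,d\pi\le2\Delta+3\eta\le\varepsilon^2.$$

Let $q$ be the monic polynomial attaining $\beta_k$, and set
$$A(x)=(R-x)^{\iota_+}(R+x)^{\iota_-}q(x)^2.$$
The Hermite recurrence gives $\|ZQ(Z)\|_2\le2\sqrt{k+1}\,\|Q(Z)\|_2$ for polynomials $Q$ of degree at most $k$. Thus, for $\theta\in\Theta$,
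$$\|(\theta+Z)q(\theta+Z)\|_2\le\tfrac R2\|q(\theta+Z)\|_2.$$
For all four choices of $\iota_\pm$, it follows that $\mathbb EA(\theta+Z)\ge\mathbb Eq(\theta+Z)^2\ge k!$. Outside $J$, we have $A\le0$ $\tilde\nu$-almost everywhere. Consequently, for $|\theta|<a$,
$$A(\partial)\tilde g(\theta)=e^{\theta^2/2}\,\mathbb EA(\theta+Z)-\int A(x)e^{x\theta}d\tilde\nu\ge k!-(2R+1)^2e^{a(R+1)}\beta_k\ge\tfrac12 .$$

**Step 3: reduction to $N=k+\iota_++\iota_-$ atoms.** Apply Lemma A.1 with $\omega=\tilde g+\varepsilon^2$. Since $\int\omega\,d\pi\le3\varepsilon^2$ and $\varepsilon^2\le\omega\le C$, Cauchy–Schwarz gives
$$\int|u|\,d\pi\le B\varepsilon,\qquad\int|\ell_j|\,d\pi\le3,\qquad\omega(z_j)\int|\ell_j|\,d\pi\le C\varepsilon.\tag{6}$$
Let $I$ denote polynomial interpolation at $z_1,\dots,z_N$. The remainder formula gives
$$\int|f-If|\,d\pi\le B\varepsilon\,\|f^{(N)}\|_\infty.\tag{7}$$
Define $h_0(x)=\sum_je^{z_jx}\int\ell_j\,d\tau$. By (7), $|h-h_0|\le B\varepsilon$ on $J$ and on the unit disc. It remains to bound $h_0$, which is zero if $N=0$.

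If $k\ge1$, Lemma A.2 supplies $x_1,\dots,x_k\in J$ with
$$\sum_i\frac{|h_0(x_i)|}{\prod_{l\ne i}|x_i-x_l|}\le B\varepsilon.\tag{8}$$

**Step 4: each active tail supplies one more node.** Suppose $\iota_+=1$, and let $w(\theta)=\int_{x>R+1}e^{x\theta}d\nu$. We first show that
$$\int|w-Iw|\,d\pi\le B\varepsilon.\tag{9}$$
We cannot use (7) directly, since derivatives of $w$ may blow up at $a$.

Take a smooth cutoff $0\le\chi\le1$ that is $0$ on $(-\infty,-a/2]$ and $1$ on $[a/2,\infty)$, with $|\chi^{(j)}|\le(Cj)^{2j}$ for $j\ge1$. Put
$$W=w+\chi\tilde g=(1-\chi)w+\chi(\tilde g+w).$$
We use the bounds $|x|^je^{-a|x|/2}\le(2j/a)^j$ and $\int e^{\pm ax}d\nu\le e^{a^2/2}$. They show that the derivatives of $w$ up to order $N$ are at most $B$ on $[-a,a/2]$. They give the same conclusion on $[-a/2,a]$ for
$$\tilde g+w=e^{\theta^2/2}-\int_{x\le R+1}e^{x\theta}d\tilde\nu.$$
Hence $\|W^{(N)}\|_\infty\le B$. Now write
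$$w-Iw=(W-IW)-\chi\tilde g+I(\chi\tilde g).$$
In $L^1(\pi)$, these terms are at most $B\varepsilon$, $\varepsilon^2$ and $CN\varepsilon$, by (7), Step 2 and (6). This proves (9).

By (4) and Cauchy–Schwarz, $|\int w\,d\tau|=|\int_{x>R+1}h\,d\nu|\le\varepsilon$. Therefore
$$\Big|\int_{x>R+1}h_0\,d\nu\Big|=\Big|\int Iw\,d\tau\Big|\le B\varepsilon.$$
Since $w$ is increasing, (6) and (9) also give
$$b\le\int w\,d\pi\le3Nw(z_N)+B\varepsilon.$$
Thus $\int_{x>R+1}e^{z_Nx}d\nu=w(z_N)\ge b/(6N)$. It follows that there is $x_+>R+1$ with
$$|h_0(x_+)|\le(B\varepsilon/b)\,e^{z_Nx_+}.\tag{10}$$
Otherwise $h_0$ would have constant sign on the tail, and its integral would be too large. Symmetrically, if $\iota_-=1$ there is $x_-<-R-1$ with $|h_0(x_-)|\le(B\varepsilon/b)e^{z_1x_-}$.

**Step 5: interpolating $h_0$.** We now have $N$ distinct nodes. Expand $h_0$ in the corresponding cardinal functions of Lemma A.3, and let $|x|\le1$.

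For a node $x_i\in J$, each tail node contributes a factor
$$|x-x_\pm|/|x_i-x_\pm|\le R+2.$$
So $|C_i(x)|\le B/\prod_{l\ne i}|x_i-x_l|$, where the product is over nodes in $J$. By (8), these nodes contribute at most $B\varepsilon$ to $|h_0(x)|$.

Next consider the cardinal function $C_+$ of $x_+$. Its $N-1$ prescribed zeros are all at most $R$. For $N\ge2$, the derivative of $e^{-z_Nx}C_+(x)$ is a nonzero exponential sum with $N-1$ terms. It has at most $N-2$ real zeros, and Rolle's theorem places all of them between the prescribed zeros. Hence $e^{-z_Nx}|C_+(x)|$ is nondecreasing on $[R,\infty)$. For $N=1$ it is constant. In either case,
$$|C_+(R+1)|\le Be^{-z_Nx_+}.$$

The function $C_+/C_+(R+1)$ is the cardinal function obtained by moving $x_+$ to $R+1$. Lemma A.3 bounds it on the disc by $e^{a(R+2)}(R+2)^k\le B$, because the factor from $x_-$, if present, is at most one. By (10), the node $x_+$ contributes at most $B\varepsilon/b$. The node $x_-$ is treated in the same way. This proves (5), without its last term.

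**Proof of (a).** Fix the value of $B$ in (5). Put $b_0=1$ and $b_{j+1}=(b_jK^{-K}/B)^2$. One of the three intervals $[b_{j+1},b_j)$, $j=0,1,2$, contains neither tail mass. For that $j$ take $b=b_j$, so that $\eta\le2b_{j+1}$. If $\Delta\le b_3=(K^{-K}/B)^{14}$, we may take $\varepsilon^2=8b_{j+1}$. Then (5) gives
$$\|h\|_{\mathbb D}\le\sqrt8\,K^{-K}+\tfrac12K^{-K/4}\le K^{-K/4}.$$

**Proof of (b).** Fix $K$ so large that $R\ge r$ and $r^{2K}\le\beta_*K!$. Both tails are empty. Also $\beta_K\le r^{2K}$, so $k\le K$ and the last term of (5) is absent. Take $b=1$ and let $\varepsilon\downarrow\sqrt{2\Delta}$. ∎

## Appendix B. Proof of Theorem 3.2

**Stability.** Let $G,G'$ be any projections of $P,P'$. Put $t=\sqrt\kappa$ and $H=(1-t)G'+tG_0$, where $G_0=(\delta_{-a}+\delta_a)/2$.

For $\theta\in\Theta$, the function $f_\theta(x)=e^{x\theta-\theta^2/2}/L_H(x)$ is at most $2e^{a^2/2}/t$. It is log-concave, so its upper level sets are intervals. The $P$- and $P'$-masses of an interval differ by at most $2\kappa$. Therefore
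$$\int f_\theta\,dP\le\int f_\theta\,dP'+\frac{4e^{a^2/2}\kappa}t\le\frac1{1-t}+\frac{4e^{a^2/2}\kappa}t.$$
Integrating against $G$ gives $\Delta\le C\sqrt\kappa$.

For small $\kappa$, Proposition 3.1(a) now applies with $K=\lfloor c\log(1/\kappa)/\log\log(1/\kappa)\rfloor$. By Cauchy's estimate,
$$\Big|\int\theta^jd\tau\Big|=|h^{(j)}(0)|\le j!\,K^{-K/4}.$$

Let $f$ be 1-Lipschitz with $f(0)=0$. By Jackson's theorem, some polynomial of degree at most $M$ approximates $fe^{\theta^2/2}$ on $\Theta$ within $C/M$. This polynomial is bounded on $\Theta$, so its absolute coefficients sum to at most $C^M$. Taking $M=\lfloor K/8\rfloor$ and using Kantorovich duality,
$$W_1(G,H)\le C/M+C^MM!\,K^{-K/4}\le C/K.$$
Since $W_1(H,G')\le2at$, part (a) follows for small $\kappa$. The remaining values are covered by $W_1\le2a$. Taking $P=P'$ and $\kappa\downarrow0$ proves uniqueness.

**Upper bound.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that
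$$\mathbb P\big(d_K(P_n,P)>s\big)\le2e^{-2ns^2}.\tag{11}$$
Apply part (a) with $\kappa=n^{-1/4}$, and use $W_1\le2a$ on the exceptional event.

**Lower bound.** We use Le Cam's inequality. Two hypotheses whose targets are at distance $s$ force minimax risk at least $(s/2)(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the sample laws.

Let $T_K$ be the Chebyshev polynomial, and let $\Gamma^\pm_{K,t}$ be uniform on the $K$ roots of $T_K(\theta/t)=\pm\frac12$. These roots are simple and lie in $(-t,t)$. By Newton's identities, the two measures share their moments of order below $K$. In the parametrization $\theta=t\cos\alpha$, the two sets of angles are at least $\pi/(3K)$ apart. For large $K$, a fixed fraction of each set lies in $[\pi/4,3\pi/4]$. Hence $W_1(\Gamma^+_{K,t},\Gamma^-_{K,t})\ge ct/K$.

The densities $p_\pm=\varphi_1*\Gamma^\pm_{K,a}$ have projections $\Gamma^\pm_{K,a}$. For $K\ge2$ these measures have mean zero, so Jensen's inequality gives $p_-\ge e^{-a^2/2}\varphi_1$. Expanding in Hermite polynomials,
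$$\chi^2(p_+,p_-)\le4e^{a^2/2}\sum_{j\ge K}\frac{a^{2j}}{j!}.$$
This is $o(1/n)$ for $K=\lceil2\log n/\log\log n\rceil$, which proves the lower bound. ∎

## Appendix C. Proofs of Theorem 3.3 and Corollary 3.4

The exponent comes from the following inequality.

**Lemma C.1.** *Let $r<\zeta=\zeta_{m+1}$, and put $s(x)=\mathrm{He}_{m+1}(x)/(x^2-\zeta^2)$ and $A(x)=(x^2-r^2)s(x)^2$. For every finite positive measure $\nu$ on $[-r,r]$, the function $g$ in (1) satisfies*
$$A(\partial)g(\theta)\ge(\zeta^2-r^2)(m-1)!\qquad\text{for all }\theta\in\mathbb R.$$

*Proof.* Let $\ell$ be the affine function agreeing with $e^{\theta x}$ at $x=\pm\zeta$. By convexity, $(x^2-\zeta^2)(e^{\theta x}-\ell(x))\ge0$. Since $\deg(s\ell)\le m$,
$$\mathbb E\big[(Z^2-\zeta^2)s(Z)^2e^{\theta Z}\big]\ge\mathbb E\big[\mathrm{He}_{m+1}(Z)s(Z)\ell(Z)\big]=0.$$
As $A\le0$ on $[-r,r]$, and $s$ is monic of degree $m-1$,
$$A(\partial)g\ge\mathbb E[A(Z)e^{\theta Z}]\ge(\zeta^2-r^2)e^{\theta^2/2}\,\mathbb Es(\theta+Z)^2\ge(\zeta^2-r^2)(m-1)!.\qquad∎$$

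**Stability and upper bound.** Take $H=G'$ and use the notation of Appendix A.2. The polynomial $A$ in Lemma C.1 is monic and has $2m$ real roots. Apply Lemma A.1 with $\iota_\pm=0$ and any $\varepsilon>\sqrt\Delta$. It gives $m$ nodes with $\int|u|\,d\pi\le C\varepsilon$.

Let $\|f\|_{C^m(\Theta)}\le1$. By Newton's form, the interpolant $If$ has degree below $m$ and bounded coefficients. Proposition 3.1(b) and Cauchy's estimate give $|\int If\,d\tau|\le C\sqrt\Delta$. The remainder formula gives $\int|f-If|\,d\pi\le C\varepsilon$. Multiplication by $e^{\theta^2/2}$ is bounded on $C^m(\Theta)$, so letting $\varepsilon\downarrow\sqrt\Delta$ yields
$$\|G-G'\|_{(m)}\le C\sqrt\Delta.$$

Put $\kappa=d_K(P,P')$. Optimality of $G'$ and integration by parts give
$$\Delta\le\int\frac h{L_{G'}}\,d(P-P')\le\kappa\int_{-r}^r\Big|\Big(\frac h{L_{G'}}\Big)'\Big|\,dx\le C\kappa\,\|G-G'\|_{(m)}.$$
Combining the two displays, $\|G-G'\|_{(m)}\le C\kappa$.

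The $L^1$ bound follows because $\int\|\varphi_1(x-\cdot)\|_{C^m(\Theta)}dx<\infty$. For $W_1$, mollify a 1-Lipschitz function with $f(0)=0$ at scale $t\le1$. This changes it by at most $t$ and leaves $C^m(\Theta)$ norm at most $Ct^{1-m}$. Hence $W_1(G,G')\le2t+C\kappa t^{1-m}$. Taking $t=\kappa^{1/m}$ proves part (a). The upper bound in (b) follows from (11).

**Lower bound.** We first find a continuous density $\nu_0$ on $[-r,r]$, strictly positive there, whose moments of orders $0,\dots,2m-1$ are those of $Z$.

The $m$-point Gauss–Hermite rule has positive weights and is exact in these degrees. Its nodes lie in $(-r,r)$, because $\zeta_m<r$. A nonzero polynomial $Q$ of degree below $2m$ that is nonnegative on $[-r,r]$ cannot vanish at all the nodes, since each zero would be at least double. Thus $\mathbb EQ(Z)>0$ for every such $Q$. By duality, the Gaussian moment vector lies in the interior of the moment cone of $[-r,r]$. The moment vectors of continuous positive functions form a dense convex subset of that cone, and so include its interior. This gives $\nu_0$.

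For $\alpha\in\mathbb R^{2m}$, put $\nu_\alpha=\nu_0+\sum_{j<2m}\alpha_jx^j$ on $[-r,r]$, and define $g_\alpha$ by (1). Given a real monic polynomial $v$ of degree $2m$, require that $g_\alpha/v$ be entire. This says that the remainder of $g_\alpha$ modulo $v$ vanishes, which is a system of $2m$ linear equations in $\alpha$.

By Cauchy's integral formula for the remainder, the system depends smoothly on the coefficients of $v$ near $v=\theta^{2m}$. At that point its solution is $\alpha=0$, and its matrix is, up to scaling rows, the invertible Gram matrix $(\int_{-r}^rx^{i+j}dx)_{i,j<2m}$. Hence the solution $\alpha(v)$ exists and is Lipschitz in a neighborhood.

For small $t>0$, take
$$u_\pm(\theta)=2^{1-m}t^m\big(T_m(\theta/t)\mp\tfrac12\big),\qquad G_\pm=\Gamma^\pm_{m,t},\qquad\nu_\pm=\nu_{\alpha(u_\pm^2)}.$$
The monic polynomials $u_\pm$ tend to $\theta^m$ as $t\to0$, and differ by a constant of order $t^m$. Thus $\nu_\pm$ are bounded above and below on $[-r,r]$, and $\|\nu_+-\nu_-\|_\infty\le Ct^m$.

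By Lemma C.1 and Rolle's theorem, each corresponding function $g_\pm$ has at most $2m$ real zeros, counted with multiplicity. It already has a double zero at each of the $m$ atoms of $G_\pm$, and it is positive near infinity. Hence $g_\pm\ge0$. By $(\star)$, $p_\pm=L_{G_\pm}\nu_\pm$ is a density with projection $G_\pm$.

The measures $G_\pm$ are supported in $[-t,t]$ and share their moments of order below $m$. Taylor's theorem gives $|L_{G_+}-L_{G_-}|\le Ct^m$ on $[-r,r]$. So $p_\pm$ are bounded above and below there, and $\chi^2(p_+,p_-)\le Ct^{2m}$. By scaling, $W_1(G_+,G_-)=c_mt$ with $c_m>0$. Le Cam's inequality with $t=c\,n^{-1/(2m)}$ completes the proof. ∎

**Proof of Corollary 3.4.** Enlarge $r$ if necessary so that it is not a threshold. Write $G=G_\sigma$, $\widehat G=\widehat G_{n,\sigma}$ and $\kappa=d_K(P_n,P)$.

By Theorem 3.3(a) and (11), we have $W_1(\widehat G,G)<w\xi/8$ with probability at least $1-2e^{-cn}$. On this event, the measure defining the cells is at distance less than $w\xi/4$ from $G$. It therefore has exactly one atom at distance less than $\xi/4$ from each $\theta_j$. So $E_j$ contains the $\xi/4$-neighborhood of $\theta_j$.

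Choose smooth functions $0\le\chi_j\le1$, supported in these neighborhoods, with $\chi_j(\theta_j)=1$ and $\|\chi_j\|_{C^m}\le C$. Then $|\mathbf 1_{E_j}-\chi_j|\le1-\sum_i\chi_i$. The right side has $G$-integral zero, so by Theorem 3.3(a) its $\widehat G$-integral is at most $C\kappa$. Applying the same theorem to $\chi_j(\theta)\varphi_1(x-\theta)$ and integrating over $x$ gives
$$\|\widehat\lambda_j\widehat f_j-\lambda_jf_j\|_1\le C\kappa.$$
Hence $|\widehat\lambda_j-\lambda_j|\le C\kappa$ and $\|\widehat f_j-f_j\|_1\le2C\kappa/w$. The loss is at most $2$ off this event, and $\mathbb E\kappa\le Cn^{-1/2}$. ∎

## Appendix D. Proof of Theorem 4.1

**Part (a).** Let $v_1,v_2,v_3$ be coplanar unit vectors at mutual angles $2\pi/3$. Put $S(s)=(e^s+2e^{-s/2})/3$. Then
$$\tfrac13\sum_ie^{\theta\cdot v_i}\le S(|\theta|),$$
with equality along each ray through a $v_i$. To see this, expand the exponentials. Every power of $\cos\alpha$ is a nonnegative combination of the functions $\cos l\alpha$. Averaging over the three rotations retains only the terms with $3\mid l$, and these are maximal at $\alpha=0$.

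Let $X$ be a uniformly chosen $v_i$ plus an independent vector uniform on the ball of radius $\gamma$ in $\mathbb R^d$. The moment generating function of the latter is radial and lies between $1$ and $e^{\gamma^2|\theta|^2/2}$. Hence
$$\Phi_\gamma(s)=2s^{-2}\log\mathbb Ee^{sv_1\cdot X}$$
satisfies $\Phi_0\le\Phi_\gamma\le\Phi_0+\gamma^2$, where $\Phi_0(s)=2s^{-2}\log S(s)$.

We have $\Phi_0(s)=\frac12+\frac s{12}+O(s^2)$ as $s\to0$, and $\Phi_0(s)\to0$ as $s\to\infty$. For all small $\gamma$, therefore, $\Phi_\gamma$ attains its maximum $V>\frac12$ at a point $s_\gamma$ in a fixed compact subinterval of $(0,\infty)$.

Let $\nu$ be the law of $X/\sqrt V$. It has a density supported in $\{|x|\le2\}$. Its function $g$ is nonnegative, and vanishes at $0$ and at $\theta_i=s_\gamma\sqrt V\,v_i$. These four points are at least some fixed $\xi_0>0$ apart. At a zero of $g$ we have $\nabla g=0$, so the zero is the mean of an exponential tilt of $\nu$. Hence $|\theta_i|\le2$ and $\theta_i\in\Theta$.

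Let $G^*$ be uniform on $\theta_1,\theta_2,\theta_3$. For $t\in[0,1]$, put $G_t=t\delta_0+(1-t)G^*$. By $(\star)$,
$$p_t=\big(t+(1-t)L_{G^*}\big)\nu$$
is a density with projection $G_t$, and this projection is unique by Section 2.2.

By symmetry, $L_{G^*}$ takes the same value at the three centers $v_i/\sqrt V$. Its gradient is bounded on $\{|x|\le2\}$, and $\int L_{G^*}d\nu=1$. Hence $|L_{G^*}-1|\le C\gamma$ on $\operatorname{supp}\nu$, and so
$$\|p_t-p_{t'}\|_1\le C\gamma\qquad\text{for all }t,t'\in[0,1].$$

Both $p_{1/4}$ and $p_{3/4}$ belong to $\mathcal F$. The weights of their projections at the origin differ by $1/2$, and $W_1(G_{1/4},G_{3/4})\ge\xi_0/2$. Their projected densities are at $L^1$ distance $\frac12\|\varphi_1-\varphi_1*G^*\|_1$. This is a positive continuous function of $|\theta_1|\in[\xi_0,2]$, so it is bounded below.

For fixed $n$, the two sample laws are within $Cn\gamma$ in total variation. Letting $\gamma\to0$ in Le Cam's inequality proves all three bounds. The choices $t=1$ and $t=0$ give the last assertion of Remark 4.2.

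**Part (b).** The uniform distribution on $\mathbb B$ has coordinate variance $(d+3)/(d+2)>1$. The radial function $e^{-|\theta|^2/2}\int_{\mathbb B}e^{x\cdot\theta}dx$ is therefore not maximal at the origin. It vanishes at infinity, so it attains its maximum on a sphere of some radius $s>0$. This sphere lies in $\mathbb B$, since each maximizer is a tilted mean.

Let $\nu$ be Lebesgue measure on $\mathbb B$ divided by that maximum. By $(\star)$, every probability measure $G$ on the sphere is the projection of the density $L_G\nu$. These densities are uniformly bounded above and below on $\mathbb B$.

Let $G_\pm$ be uniform on two regular $K$-gons in one great circle, rotated by $\pi/K$ relative to each other. Then $W_1(G_+,G_-)\ge2s/K$, and all their moments of order below $K$ agree. Since $e^{-|\theta|^2/2}$ is constant on the sphere,
$$\sup_{\mathbb B}|L_{G_+}-L_{G_-}|\le2\sum_{j\ge K}\frac{(d+3)^j}{j!}.$$
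For $K=\lceil2\log n/\log\log n\rceil$, the two densities have $\chi^2$-divergence $o(1/n)$. Le Cam's inequality finishes the proof. ∎
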